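# On the Price of Shallow Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

On normalized data, the NNGP kernel or NTK of any wide, deep, fully-connected network can be reproduced by one hidden layer with a suitable activation function. We ask how well-behaved that activation can be, and we answer exactly for bias-free ReLU networks of every depth. With two or more hidden layers, no Lipschitz, polynomially bounded or even exponentially bounded activation reproduces the kernel. Every activation that does reproduce it gives neurons with only finitely many moments at initialization. The best possible tail index is approximately 70.10 for two hidden layers. It is approximately 23.82 for three, and it is *exactly the same* at every greater depth. Both numbers are determined by complex branch points of the iterated arc-cosine kernel. We identify all optimal activations and show that every other solution has no moment beyond the second. We also exhibit a two-hidden-layer network with a piecewise-linear activation whose shallow copies all lack a third moment.

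## 1 Introduction

Simon, Anand and DeWeese [1] showed that depth does not enlarge the set of kernels of wide fully-connected networks (FCNs) on a sphere. Their construction takes a square root of each Taylor coefficient of the target kernel. It therefore leaves infinitely many signs free, and a deep kernel typically has a continuum of shallow realizations. The authors suspect that their polynomial activations would be hard to train, and they suggest that other functional forms could give a desired kernel without superlinear growth.

Whether this is possible depends on what the free signs can accomplish. We pose three questions:

1. Can a deep ReLU kernel be realized by a shallow network whose activation is Lipschitz, or at least polynomially bounded?
2. If not, how light can the activation's tails be, and which signs make them lightest?
3. Does the cost keep rising with the depth being imitated?

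*The first answer is no. The second has an exact solution. The cost rises until the third hidden layer and is constant from then on.*

### 1.1 Summary of Contributions

The *tail index* of an activation $\phi$ is the supremum of the $p$ for which $\mathbb E|\phi(Z)|^p<\infty$, where $Z$ is standard Gaussian. We first express moments of $\phi$ through analytic continuation (Proposition 1), then show that this continuation survives the square roots in the construction (Proposition 2). For a general class of kernels, this identifies the best tail index with the size of the largest oval, from an explicit family, on which the kernel is holomorphic (Theorem 1).

Next we find a region of the complex plane on which the ReLU kernels of all depths are holomorphic (Proposition 3), and we locate the singularities that limit the oval (Proposition 4). The outcome is Theorem 2, which holds for both the NNGP kernel and the NTK:

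| ReLU hidden layers | Best shallow tail index | Infimum of $c>0$ allowing $\phi(z)=O(e^{cz^2})$ |
|---|---|---|
| 1 | $\infty$ (ReLU itself) | $0$ |
| 2 | $p_2\approx70.10$ | $1/(2p_2)\approx0.0071$ |
| 3 or more | $p_3\approx23.82$ | $1/(2p_3)\approx0.0210$ |

Section 3 gives consequences for approximate realizations and for finite width.

### 1.2 Related work

The correspondence between activations and kernels is due to Daniely, Frostig and Singer [3]. The later version [2] of Ref. [1] lists all shallow realizations of an NNGP kernel or NTK, one per sign sequence. It also fits a Lipschitz activation numerically to a deep ReLU NTK. Theorem 2 shows that, for bias-free targets, such a fit can never be exact.

Haas et al. [4] used the sign pattern $+,+,-,-,\dots$ to obtain sinusoidal activations from the Gaussian kernel. We prove that this pattern is optimal for deep ReLU kernels. Termwise estimates cannot show this, since the coefficients decay polynomially while the $L^p$ norms of Hermite polynomials grow exponentially for $p>2$ [5].

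Deep and shallow ReLU kernels have essentially the same function spaces [6, 7], and this extends to many other activations [8]. Those results concern the behavior of the kernel at $\pm1$. Closest to our analysis, Chen and Xu [6] continue the depth-$L$ ReLU NTK to a slit disc of unspecified radius $R_L>1$ and compute the endpoint expansions that we use below. We need a domain that is uniform in $L$, together with the non-real singularities beyond it.

Our tools are classical: Lindelöf's integral [9], Hadamard's multiplication theorem [10], and the relation between Gaussian $L^p$ spaces and the complex Mehler kernel [11]. Proposition 2 is in the spirit of Agmon's study of series with reciprocal coefficients [12]. The sign argument in Theorem 1 is in the spirit of Szegő's theorem on series with finitely many distinct coefficients [13].

## 2 Theoretical Results

### 2.1 Notation

As in [1], the data lie on a sphere, so a kernel is a function $K(\xi)=\sum_k a_k\xi^k$ of the cosine $\xi$ between inputs, with $a_k\ge0$ and $\sum_k a_k<\infty$. The spaces $L^p$ refer to the standard Gaussian measure, and $h_k$ are the orthonormal Hermite polynomials. Pointwise bounds on activations are understood almost everywhere.

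A single-hidden-layer FCN with $\sigma_w=1$, $\sigma_b=0$ and real activation $\phi=\sum_k b_kh_k$ has NNGP kernel $\sum_k b_k^2\xi^k$ and NTK $\sum_k(1+k)b_k^2\xi^k$ [2, 3]. Fix $j=0$ for the former or $j=1$ for the latter. We call $\phi$ a **twin** of $K$ if $(1+k)^jb_k^2=a_k$ for all $k$, and we write $p(\phi)$ for its tail index. The **alternating twin** is

$$\phi_*=\sum_k(-1)^{\lfloor k/2\rfloor}\sqrt{\frac{a_k}{(1+k)^j}}\;h_k .$$

A twin is **aligned** if its even and odd parts each equal the corresponding part of $\phi_*$, up to a sign and an added polynomial.

We use $\nu\in\{0,1\}$ for parity. Thus $\phi_0,\phi_1$ are the even and odd parts of $\phi$, and

$$K(\xi)=f_0(\xi^2)+\xi f_1(\xi^2),\qquad f_\nu(w)=\sum_n a_{2n+\nu}w^n .$$

Let $\mathbb H$ be the open upper half-plane and $\Pi=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big)$. For $p\ge2$, put

$$D_p=\Big\{w:\operatorname{Re}\frac1{1-w}>\frac1p\Big\},\qquad \Omega_p=\{\xi:\xi^2\in D_p\}.$$

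The set $D_p$ is the open disc with diameter $(1-p,1)$. The set $\Omega_p$ is a Cassini oval, star-shaped about $0$ and contained in $\Pi\cap\{|\xi|^2<p-1\}$. Define

$$q(K)=\sup\{p\ge2: K\text{ extends holomorphically to }\Omega_p\}.$$

Note that $K$ extends to $\Omega_p$ exactly when both $f_\nu$ extend to $D_p$.

**Definition.** For $\rho>1$, a kernel $K$ is **$\rho$-regular** if:

- **(R1)** It extends holomorphically to $\Pi\cap\{|\xi|<\rho\}$, and it continues analytically from $\mathbb H$ through each real point with $1<|\xi|<\rho$.
- **(R2)** Near $\pm1$, it is a convergent power series in $\sqrt{1\mp\xi}$.
- **(R3)** Each $f_\nu$ is either identically zero or singular at $1$.

### 2.2 Moments as analytic continuation

For $\phi=\sum_k b_kh_k\in L^2$, define

$$G_\nu(w)=\sum_n(-1)^n\omega_\nu(n)\,b_{2n+\nu}\,w^n,\qquad \omega_\nu(s)=\sqrt{\frac{\Gamma(s+\nu+\frac12)}{\Gamma(\nu+\frac12)\Gamma(s+1)}} .$$

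Set $\lambda=1/(1-w)$. For $|w|<1$, or equivalently $\operatorname{Re}\lambda>\frac12$, we have

$$G_\nu(w)=\frac{\lambda^{\nu+1/2}}{\sqrt{2\pi}}\int_{\mathbb R}z^\nu\phi(z)e^{-\lambda z^2/2}\,dz. \tag{1}$$

Indeed, both sides are continuous in $\phi\in L^2$ and holomorphic in $w$, so it suffices to check $\phi=h_k$ and real $w=1-\sigma^2$. The right side is then $\sigma^{-\nu}\mathbb E[Z^\nu h_k(\sigma Z)]$. Since $\omega_\nu(n)=\sqrt{(2n+\nu)!}/(2^nn!)$, the claim follows by comparing powers of $t$ in

$$\sigma^{-\nu}\,\mathbb E\big[Z^\nu e^{t\sigma Z-t^2/2}\big]=t^\nu e^{-wt^2/2}.$$

**Proposition 1.** *Let $\phi\in L^2$.*

*(a) Let $p>2$, and suppose that $\phi\in L^p$ or that $\phi(z)=O(e^{z^2/(2p)})$ at infinity. Then each $G_\nu$ extends to $D_p$. For $2<r<p$, it is $O(|1-w|^{-3/2})$ on $\overline{D_r}\setminus\{1\}$.*

*(b) Let $r>2$. Suppose that each $G_\nu$ extends to $D_r$ and satisfies there, for every $\epsilon\in(0,\frac12)$,*

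$$|G_\nu(w)|+|1-w|\,|G_\nu'(w)|\le C_\epsilon|1-w|^{-\nu/2-\epsilon}. \tag{2}$$

*Then $|\phi(z)|\le C'_\epsilon|z|^{-2\epsilon}e^{z^2/(2r)}$ for every such $\epsilon$. In particular, $p(\phi)\ge r$.*

**Proof.** (a) Under either hypothesis, $\int|z^\nu\phi(z)|e^{-z^2/(2r)}dz<\infty$ for $r<p$. In the first case this is Hölder's inequality. Hence the integral in (1) is holomorphic for $\operatorname{Re}\lambda>1/p$ and bounded for $\operatorname{Re}\lambda\ge1/r$.

(b) Put $F(\lambda)=\lambda^{-\nu-1/2}G_\nu(1-1/\lambda)$. By (2),

$$F'(\lambda)=O(|\lambda|^{-(\nu+3)/2+\epsilon})\qquad(\operatorname{Re}\lambda>1/r),$$

so $F'$ is integrable on vertical lines. Substituting $t=z^2/2$ in (1) gives

$$-F'(\lambda)=\frac1{\sqrt{2\pi}}\int_0^\infty z^{\nu+1}\phi_\nu(z)e^{-\lambda t}\,dt\qquad(\operatorname{Re}\lambda>\tfrac12).$$

Apply Fourier inversion on $\operatorname{Re}\lambda=1$, and shift the line to any $\operatorname{Re}\lambda=c>1/r$. For almost every $z>0$ and all such $c$,

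$$|z^{\nu+1}\phi_\nu(z)|\le C e^{cz^2/2}\,c^{-(\nu+1)/2+\epsilon},$$

with $C$ independent of $c$ and $z$. Taking $c=1/r+z^{-2}$ gives the bound. Taking $\epsilon$ small then gives $\phi\in L^{r'}$ for every $r'<r$. $\square$

### 2.3 The tail index of every twin

Call $W$ a *symbol of order $m$* if it is holomorphic and $O(|s|^m)$ on some right half-plane. For a sufficiently large integer $N$, set $g_W(w)=\sum_{n\ge N}W(n)w^n$. We recall two classical facts with their proofs.

**Lemma 1** (Lindelöf [9], Hadamard [10]). *Let $W$ be a symbol of order $m$.*

*(a) The function $g_W$ extends to $\mathbb C\setminus[1,\infty)$. If $m>-1$, then $g_W(w)=O(|1-w|^{-m-1})$ as $w\to1$ with $\operatorname{Re}w<1$.*

*(b) If $f(w)=\sum c_nw^n$ extends to an open disc $D$ containing $0$, then so does $\sum_{n\ge N}W(n)c_nw^n$.*

**Proof.** (a) For $-1<w<0$, the residue theorem gives

$$g_W(w)=-\frac1{2i}\int_{\operatorname{Re}s=N-1/2}\frac{W(s)(-w)^s}{\sin\pi s}\,ds .$$

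For bounded $w$, the integrand is $O(|s|^me^{-|\arg w||\operatorname{Im}s|})$. This continues $g_W$ off the positive real axis, and for $m>-1$ it gives the bound $O(|\arg w|^{-m-1})$. Inside the unit disc, the series gives $O((1-|w|)^{-m-1})$. Near $1$ with $\operatorname{Re}w<1$, at least one of $|\arg w|$ and $1-|w|$ is comparable to $|1-w|$.

(b) The extension is $\frac1{2\pi i}\oint f(t)g_W(w/t)\,dt/t$, taken over a circle in $D$ enclosing $0$ and $w$. By convexity, $w/t\notin[1,\infty)$ on that circle. $\square$

**Proposition 2.** *Let $K$ be $\rho$-regular with $f_\nu\ne0$, and let $G_\nu^*=\sum\mu_nw^n$ be the series $G_\nu$ of the alternating twin.*

*(a) $\mu_n\sim Cn^{-\beta}$ for some $C>0$ and real $\beta$.*

*(b) For $2<p<1+\rho^4$, the series $G_\nu^*$ extends to $D_p$ if and only if $f_\nu$ does.*

*(c) When they extend, $G^*_\nu$ satisfies (2) on $D_r$ for every $2<r<p$.*

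**Proof.** Write $c_n=a_{2n+\nu}$, and fix $R$ with $1<R<\rho^2$. For (b) and (c), choose it so that $R^2>p-1$.

We first interpolate the coefficients. By (R1)–(R3),

$$\pi^{-1}\operatorname{Im}f_\nu(e^t+i0)=t^{\alpha-1}\eta(t),$$

where $\alpha\in\{\frac32,\frac52,\dots\}$, the function $\eta$ is smooth on $[0,2\log\rho)$, and $\eta(0)\neq0$. Let $\chi$ be a smooth cutoff that equals $1$ on $[0,\log R]$ and has compact support in $[0,2\log\rho)$. Set

$$A(s)=\int_0^\infty t^{\alpha-1}\chi(t)\eta(t)e^{-st}\,dt .$$

Cauchy's formula on the slit disc of radius $R$ gives $c_n=A(n)+O(R^{-n})$.

The difference $t^{\alpha-1}\big(\chi(t)\eta(t)-\eta(0)e^{-t}\big)$ is $t^\alpha$ times a smooth function whose derivatives all decay exponentially. Its Laplace transform can therefore be integrated by parts $\alpha+\frac12$ times without boundary terms. Thus

$$A(s)=\eta(0)\Gamma(\alpha)(s+1)^{-\alpha}+O(|s|^{-\alpha-1/2})\qquad(\operatorname{Re}s\ge1).$$

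Since $c_n\ge0$, we have $\eta(0)>0$. On a sufficiently distant right half-plane, $A$ has no zeros, and both $\sqrt A$ and $1/\sqrt A$ are symbols.

Put $V(s)=\omega_\nu(s)(2s+\nu+1)^{-j/2}$, so that $\mu_n=V(n)\sqrt{c_n}$. Stirling's formula gives $V(s)\sim C's^{\nu/2-1/4-j/2}$ in the right half-plane. This proves (a).

For (b), we use one step of Heron's method for square roots:

$$\sqrt{c_n}=\frac{\sqrt{A(n)}}2+\frac{c_n}{2\sqrt{A(n)}}-\frac{\big(\sqrt{c_n}-\sqrt{A(n)}\big)^2}{2\sqrt{A(n)}} .$$

The last term is quadratically small, so for some constant $M$,

$$\mu_n=\frac{V(n)\sqrt{A(n)}}2+\frac{V(n)}{2\sqrt{A(n)}}\,c_n+O(n^MR^{-2n}).$$

The first term generates a function holomorphic on $D_p$, by Lemma 1(a). So does the error term, because $D_p\subset\{|w|<R^2\}$. The multiplier of $c_n$ and its reciprocal are both symbols, so Lemma 1(b) gives both implications in (b).

For (c), let $W=V\sqrt A$. Since $\alpha\ge\frac32$, this is a symbol of order $\nu/2-1+\epsilon$ for every $\epsilon>0$. We have $\mu_n=W(n)+O(n^MR^{-n})$, so $G_\nu^*-g_W$ is holomorphic on $|w|<R$. Lemma 1(a), applied to $W(s)$ and $sW(s)$, gives (2) near $w=1$. Away from $1$, it follows by compactness, since $\overline{D_r}\setminus\{1\}\subset D_p$. $\square$

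**Theorem 1** (Tails from singularities). *Let $K$ be $\rho$-regular, and suppose $q=q(K)<1+\rho^4$. Then $q>2$, and the following hold.*

*(a) Every aligned twin has tail index $q$, and is $O(e^{cz^2})$ at infinity for every $c>1/(2q)$.*

*(b) Every other twin has tail index $2$.*

*(c) No twin is $O(e^{cz^2})$ at infinity with $c<1/(2q)$.*

**Proof.** By (R1), $q\ge1+\rho^2>2$. A parity with $f_\nu=0$ contributes nothing and can be ignored. Each $f_\nu$ extends to $D_q$, so Propositions 2 and 1(b) give $p(\phi_*)\ge q$ and the growth bound in (a). Both conclusions pass to aligned twins.

Now let $\phi$ be any twin satisfying either hypothesis of Proposition 1(a) for some $p>2$. We show that $\phi$ is aligned and that $p\le q$. This proves all the remaining claims.

The coefficients of its series $G_\nu$ are $\varepsilon_n\mu_n$ with $\varepsilon_n=\pm1$. Fix $2<r<p$. On the circle $\partial D_r$,

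$$|w|^2=1+(1-2/r)|1-w|^2 .$$

For an integer $M\ge2$, the function $(1-w)^MG_\nu(w)$ is continuous on $\overline{D_r}$. Cauchy's formula on $\partial D_r$ and Proposition 1(a) give, for some $c_0>0$,

$$\Big|\sum_{k=0}^M(-1)^k\binom Mk\varepsilon_{n-k}\mu_{n-k}\Big|\le C\int_0^\infty u^{M-3/2}e^{-c_0nu^2}du=O(n^{-M/2+1/4}).$$

Choose $M$ with $M/2-1/4>\beta$, and divide by $\mu_n$. Since $\mu_{n-k}/\mu_n\to1$,

$$\sum_{k=0}^M(-1)^k\binom Mk\varepsilon_{n-k}\longrightarrow0 .$$

These sums are integers, so they vanish for large $n$. Hence $\varepsilon_n$ is eventually a polynomial in $n$, and being bounded, it is eventually constant. So $\phi$ is aligned.

It follows that $G_\nu^*$ equals $\pm G_\nu$ plus a polynomial, and therefore extends to $D_p$. If $p>q$, decrease $p$ so that $q<p<1+\rho^4$. Proposition 2(b) then extends $K$ to $\Omega_p$, contradicting the definition of $q$. $\square$

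### 2.4 Deep ReLU kernels in the complex plane

Up to a constant factor, the NNGP kernel $K_L$ and NTK $\Theta_L$ of a bias-free ReLU network with $L$ hidden layers are given by [6, 14]

$$K_0=\Theta_0=\xi,\qquad K_l=\kappa(K_{l-1}),\qquad \Theta_l=K_l+\kappa'(K_{l-1})\,\Theta_{l-1}, \tag{3}$$

where

$$\kappa(\xi)=\frac{\sqrt{1-\xi^2}+\xi\left(\frac\pi2+\arcsin\xi\right)}\pi,\qquad \kappa'(\xi)=\frac12+\frac{\arcsin\xi}\pi,\qquad \kappa''(\xi)=\frac1{\pi\sqrt{1-\xi^2}} .$$

We use principal branches on $\Pi$, and write $\xi=x+iy$.

On $\mathbb H$, the derivative $\kappa'$ lies in the open first quadrant. Averaging along segments shows that **every difference quotient of $\kappa$ on $\mathbb H$ lies in the open first quadrant**. In particular, $\kappa$ is injective on $\mathbb H$. Moreover, $\operatorname{Re}\kappa$ increases in $x$ and decreases in $y$, while $\operatorname{Im}\kappa$ increases in both.

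On the real axis, $\kappa$ maps $(-1,1)$ onto $(0,1)$. For $x>1$,

$$\kappa(x+i0)=x+i\delta(x),\qquad\kappa(-x+i0)=-i\delta(x),\qquad \delta(x)=\frac{x\operatorname{arccosh}x-\sqrt{x^2-1}}\pi>0. \tag{4}$$

Hence for $\xi\in\mathbb H$ we have $\operatorname{Im}\kappa>0$ if $x\ge-1$, and $\operatorname{Re}\kappa<0$ if $x<-1$. By conjugation symmetry,

$$\kappa(\Pi)\cap[1,\infty)=\emptyset. \tag{5}$$

Define $\zeta_2,\zeta_3\in\mathbb H$ and the constants $p_2,p_3$ by

$$\kappa(\zeta_2)=-1,\qquad\kappa(\zeta_3)=\zeta_2,\qquad \frac1{p_d}=\operatorname{Re}\frac1{1-\zeta_d^2}\quad(d=2,3). \tag{6}$$

The points are unique by injectivity. Appendix A shows that they exist, with

$$\zeta_2=x_2+iy_2\approx-2.0574+2.0695i,\qquad \zeta_3=x_3+iy_3\approx-0.4087+4.7267i .$$

By construction, $\zeta_d\in\partial\Omega_{p_d}$.

The second and third layers introduce the branch cuts

$$S_2=\{\xi\in\mathbb H:\kappa(\xi)\in(-\infty,-1]\},\qquad S_3=\{\xi\in\mathbb H:\kappa(\xi)\in S_2\}.$$

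Their points have the respective forms

$$\xi=\zeta_2-\frac t{\Delta_1},\qquad \xi=\zeta_3-\frac t{\Delta_1\Delta_2}, \tag{7}$$

where $t\ge0$ and $\Delta_1,\Delta_2$ lie in the open first quadrant. In the second formula, $\Delta_2$ is the mean of $\kappa'$ on the segment $[\zeta_3,\xi]$. Consequently,

$$S_2\subset\{x\le x_2,\ y\ge y_2\},\qquad S_3\subset\{y\ge y_3\}. \tag{8}$$

The next proposition shows that later layers introduce no further cuts in a large box.

**Proposition 3.** *Let $B=\{-4\le x\le2.5,\ |y|\le5\}$. Let $U$ be $B\cap\Pi$ with $S_2$, $S_3$ and their conjugates removed. Then every $K_L$ and $\Theta_L$ is holomorphic at each point of $U$. These kernels are $|\zeta_2|$-regular for $L=2$ and $2.5$-regular for $L\ge3$.*

**Proof.** We show that $\kappa(U)\subset U$. This is clear at real points, so by symmetry take $\xi\in U\cap\mathbb H$. Monotonicity bounds $\kappa(\xi)$ by its values at the corners of the upper half of $B$:

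$$-3.7<\operatorname{Re}\kappa(-4+5i)\le\operatorname{Re}\kappa(\xi)\le\operatorname{Re}\kappa(2.5+i0)=2.5,$$

$$-1.4<-\delta(4)\le\operatorname{Im}\kappa(\xi)\le\operatorname{Im}\kappa(2.5+5i)<4.4 .$$

Thus $\kappa(\xi)\in B$. It lies in $\Pi$ by (5) and because $\xi\notin S_2$. It avoids $S_2$ because $\xi\notin S_3$. By (8), the bounds on its imaginary part exclude $S_3$ and both conjugate cuts. So $\kappa(U)\subset U$, and holomorphy follows from (3).

*(R1).* By (8), the slit disc of radius $2.5$ lies in $U$. The function $\kappa$ continues from $\mathbb H$ through each real point with $1<|x|<2.5$, and its values (4) there lie in $U$. This gives (R1) for $L\geq3$. For $L=2$, the slit disc of radius $|\zeta_2|$ avoids $S_2$ and its conjugate, so $\kappa$ maps it into $\Pi$. The values (4) also lie in $\Pi$.

*(R2).* Put $c=2\sqrt2/(3\pi)$. Near $1$, with $\tau=\sqrt{1-\xi}$, there are convergent expansions

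$$\kappa=1-\tau^2+c\tau^3+\cdots,\qquad\kappa'=1-\tfrac32c\tau+\cdots .$$

Then $\sqrt{1-\kappa}=\tau+\cdots$ is again a convergent series, so (3) can be iterated. Near $-1$, with $\tau=\sqrt{1+\xi}$, we have $\kappa=c\tau^3+\cdots$ and $\kappa'=\frac32c\tau+\cdots$. All later layers evaluate $\kappa$ near points of $[0,1)$, where it is holomorphic.

*(R3).* Induction in (3) gives the first odd powers of $\tau$, as in [6, 7]:

| | at $+1$ | at $-1$ |
|---|---|---|
| $K_L$ | $Lc\,\tau^3$ | $K_{L-1}'(0)\,c\,\tau^3$ |
| $\Theta_L$ | $-\frac{L(L+1)}2\cdot\frac32c\,\tau$ | $-K_{L-1}'(0)\cdot\frac32c\,\tau$ |

For $L\ge2$ we have $0<K_{L-1}'(0)\le\frac12$. The two entries in each row therefore cannot cancel in either the even or the odd part of the kernel. $\square$

**Proposition 4.** *For $L\ge2$ and $d=\min(L,3)$, we have $q(K_L)=q(\Theta_L)=p_d$.*

**Proof.** With $m=p/2-1$, the oval is $\Omega_p=\{H(x^2,y^2)<(m+1)^2\}$, where

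$$H(X,Y)=(X+Y-m)^2+4mX .$$

The function $H$ is convex, with $\partial_XH=2(X+Y+m)$ and $\partial_YH=2(X+Y-m)$.

*Continuation for $L\ge3$.* Take $p=p_3$, so $m\approx10.91$. We show that $\Omega_{p_3}\subset U$. On the oval, $|\xi|<\sqrt{p_3-1}<4.78$ and $|x|<(m+1)/(2\sqrt m)<2$. So the oval lies in $B\cap\Pi$ and avoids $S_2$. By symmetry, it remains to exclude $S_3$.

Suppose $\xi\in\Omega_{p_3}\cap S_3$, and put $r=|\zeta_3|^2\approx22.51$. Convexity gives

$$0>H(x^2,y^2)-H(x_3^2,y_3^2)\ge2(r+m)(x^2-x_3^2)+2(r-m)(y^2-y_3^2). \tag{9}$$

Since $y\ge y_3$, this forces $|x|<|x_3|$. Hence $h=x-x_3>0$.

Points of the segment $[\zeta_3,\xi]$ have real part at most $0.41$ in absolute value, imaginary part at least $4.7$, and modulus at most $4.78$. At such a point write $\pi\kappa'=u+iv$, so that the point equals $-\cos u\cosh v+i\sin u\sinh v$. Then $\sinh v\le4.78$ and $|\cos u|\le0.41/4.7$. These give $v<2.3$ and $u>1.4$, so $\arg\Delta_2<\arctan2$.

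By (7), $\arg(\xi-\zeta_3)\in(\arctan\frac12,\pi)$, and thus $y-y_3>h/2$. The right side of (9) is therefore at least

$$2h\big[(r-m)y_3-2(r+m)|x_3|\big]>2h\,(54-28)>0,$$

a contradiction.

*Continuation for $L=2$.* Here we move the cut of the outer layer. Let $\tilde\kappa$ be the continuation of $\kappa$ from the unit disc to the simply connected domain

$$\mathbb C\setminus\big([1,\infty)\cup\{-1-it:t\ge0\}\big).$$

If $\xi\in\mathbb H$ and $\kappa(\xi)=-1-it$ with $t\ge0$, then $\xi=\zeta_2-it/\Delta$ for some $\Delta$ in the open first quadrant. So $x\le x_2$ and $0<y\le y_2$. For $p=p_2$ we have $m>34>|\zeta_2|^2$, whence

$$H(x^2,y^2)\ge H(x_2^2,y^2)\ge H(x_2^2,y_2^2).$$

Thus $\xi\notin\Omega_{p_2}$. Together with (5), this shows that $\tilde\kappa(\kappa)$ and $\tilde\kappa(\kappa)+\tilde\kappa'(\kappa)\Theta_1$ continue $K_2$ and $\Theta_2$ to the upper half of $\Omega_{p_2}$. Reflection in $(-1,1)$ gives the lower half.

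*No larger oval works.* Every larger oval contains $\zeta_d$. Let $\xi\to\zeta_d$ along the radius from $0$. The principal branches in (3) are valid on this radius: for $d=2$ it lies in $|\xi|<|\zeta_2|$, and for $d=3$ it lies in $\Omega_{p_3}$.

The functions $K_{d-1}$ and $\Theta_{d-1}$ are holomorphic at $\zeta_d$. There $K_{d-1}=-1$ and $K_{d-1}'\ne0$, and also $\Theta_{d-1}\neq0$ by Appendix A. Since $\kappa''$ diverges at $-1$, both

$$K_d''=\kappa''(K_{d-1})(K_{d-1}')^2+O(1),\qquad \Theta_d'=\kappa''(K_{d-1})K_{d-1}'\Theta_{d-1}+O(1)$$

diverge, while $K_d'$ and $\Theta_d$ remain bounded.

For $l>d$, the value $K_{l-1}$ tends to a point of $[0,1)$, where $\kappa'>0$. By induction, $K_l'$ and $\Theta_l$ remain bounded, and

$$K_l''=\kappa'(K_{l-1})K_{l-1}''+O(1),\qquad\Theta_l'=\kappa'(K_{l-1})\Theta_{l-1}'+O(1)$$

also diverge. So neither $K_L$ nor $\Theta_L$ continues through $\zeta_d$. $\square$

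**Theorem 2** (The price of a deep ReLU kernel). *Let $K$ be the NNGP kernel or NTK of a bias-free ReLU network with $L\ge2$ hidden layers, and let $d=\min(L,3)$. Consider the activations realizing $K$ as a shallow NNGP kernel, or as a shallow NTK.*

*The aligned ones have tail index exactly $p_d$, and all others have tail index $2$. None is $O(e^{cz^2})$ at infinity with $c<1/(2p_d)$. The aligned ones are $O(e^{cz^2})$ for every $c>1/(2p_d)$.*

**Proof.** We have $p_2<71<1+|\zeta_2|^4$ and $p_3<24<1+2.5^4$. Propositions 3 and 4 therefore verify the hypotheses of Theorem 1. $\square$

The shallow network's other hyperparameters do not help. Changing $\sigma_w$ only rescales the activation and its argument. If $\sigma_b>0$, the preactivations of antipodal inputs have correlation strictly between $-1$ and $1$. The shallow kernels are then analytic at $\xi=-1$, whereas $K_L$ and $\Theta_L$ are singular there.

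## 3 Consequences

### 3.1 Approximating deep kernels with shallow nets

Polynomials and bounded functions are dense in $L^2$, so either class can approximate any kernel. Their high moments cannot remain bounded as the approximation improves.

**Corollary 1.** *Let $K$ and $d$ be as in Theorem 2. If the shallow kernels of activations $\phi^{(n)}$ converge to $K$ pointwise on $[-1,1]$, then $\|\phi^{(n)}\|_p\to\infty$ for every $p>p_d$. Their Lipschitz constants also tend to infinity.*

**Proof.** Each kernel is bounded on the unit disc by its value at $1$. By Vitali's theorem, the Taylor coefficients converge to those of $K$. A subsequence bounded in $L^p$ would have a weak limit point. Its Hermite coefficients would make it a twin of $K$ in $L^p$, contradicting Theorem 2.

Finally, $\|\phi\|_p\le\|\phi\|_2+C_p\operatorname{Lip}(\phi)$, and the $L^2$ norms are bounded. $\square$

### 3.2 A deep net whose twins have no third moment

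For ReLU, the best twin has enough moments for its empirical NNGP kernel to have finite variance. A closely related activation behaves much worse.

**Corollary 2.** *Let $K$ be the NNGP kernel of the two-hidden-layer FCN with $\sigma_w=1$, $\sigma_b=0$ and activation $(|z|-\sqrt{2/\pi})/\sqrt{1-2/\pi}$. The best tail index of a twin of $K$ is $1+t_0^2\approx2.238$, where $t_0>0$ solves*

$$\sqrt{1+t_0^2}-t_0\operatorname{arcsinh}t_0=2-\pi/2 .$$

**Proof.** We have $K=g\circ g$, where

$$g(\xi)=\frac{\sqrt{1-\xi^2}+\xi\arcsin\xi-1}{\pi/2-1}=\frac1{\pi/2-1}\int_0^1\xi\arcsin(s\xi)\,ds .$$

The integral shows that $\operatorname{Im}g>0$ in the open first quadrant, and also at $x+i0$ for $x>1$. The function $g$ is even, commutes with conjugation, and maps $(-1,1)$ into $[0,1)$. On the imaginary axis, $g(it)$ decreases from $0$ and reaches $-1$ at $t=t_0\approx1.1126$. Hence (R1) holds with $\rho=t_0$.

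Near $1$, with $\tau=\sqrt{1-\xi}$, we have a convergent expansion $g=1-\gamma\tau^2+c'\tau^3+\cdots$ with $\gamma,c'>0$. So $K$ is a convergent series in $\tau$, with $\tau^3$ coefficient $c'(\gamma+\gamma^{3/2})\neq0$. As $K$ is even, (R2) and (R3) follow.

By (R1), $q(K)\ge1+t_0^2$. Since $g'(it_0)\ne0$ and $g''$ diverges at $-1$, the derivative $K''(it)$ diverges as $t\uparrow t_0$. Thus $q(K)=1+t_0^2<1+t_0^4$, and Theorem 1 applies. $\square$

This limits how quickly finite shallow networks approach their kernel. For an NNGP twin of width $n$, the diagonal of the empirical kernel is $\hat K_n=\frac1n\sum_{k\le n}\phi(Z_k)^2$, with independent Gaussians $Z_k$. Suppose $\hat K_n-1=O(n^{-\beta})$ almost surely, with $0<\beta<1$. Then $\phi(Z_n)^2=O(n^{1-\beta})$, and the second Borel–Cantelli lemma gives $\phi\in L^{2/(1-\beta)}$. Every twin therefore has

$$\beta\le1-\frac2{1+t_0^2}<0.107 .$$

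An activation with four moments allows every $\beta<\frac12$.

## 4 Discussion

The equivalence of deep and shallow kernels depends on admitting very large activations. Among polynomially bounded activations, a second hidden layer already produces kernels that one layer cannot. The obstruction lies at non-real values of $\xi$, so it is invisible to the endpoint expansions that determine the kernels' function spaces.

The results also settle which square roots to take for these kernels. Algorithm 1 of [1] takes all of them positive. Without truncation, that choice gives a deep ReLU twin with no moment beyond the second. Inserting the factor $(-1)^{\lfloor k/2\rfloor}$ gives at least 23 finite moments at every depth, and no other choice has a larger tail index.

We have not treated deep networks with biases, which the experiments of [1] use, or smooth activations such as erf, whose kernels fail (R3). We also leave open whether the moment of order exactly $p_d$ is finite, and how fast the norms in Corollary 1 must diverge.

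## Supplemental Material

### A Numerical Constants

The proofs use a few evaluations of elementary functions. For $\xi\in\mathbb H$, write $\theta=\pi\kappa'(\xi)=u+iv$. Then

$$\cosh v=\frac{|\xi-1|+|\xi+1|}2,\qquad\cos u=\frac{|\xi-1|-|\xi+1|}2,\qquad\pi\kappa(\xi)=\sin\theta+\xi\theta .$$

These formulas give the following rounded values.

| $\xi$ | $\theta$ | Value |
|---|---|---|
| $\hat\zeta_2=-2.057351+2.069504i$ | $0.81760+1.76555i$ | $\pi\kappa\approx-3.14159+0.00000i$ |
| $\hat\zeta_3=-0.408724+4.726686i$ | $1.48639+2.26087i$ | $\pi\kappa\approx-6.46336+6.50154i$ |
| $-4+5i$ | $0.9020+2.5513i$ | $\operatorname{Re}\kappa\approx-3.598$ |
| $2.5+5i$ | $2.0281+2.4190i$ | $\operatorname{Im}\kappa\approx4.370$ |

Also, $\delta(4)\approx1.394$.

The residuals $|\kappa(\hat\zeta_2)+1|$ and $|\kappa(\hat\zeta_3)-\hat\zeta_2|$ are both below $2\cdot10^{-6}$. At both points $|\kappa'|>0.6$, and $|\kappa''|<1$ within distance $1$ of them. Comparing with the linear Taylor polynomial, Rouché's theorem gives solutions of (6) with

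$$|\zeta_2-\hat\zeta_2|<4\cdot10^{-6},\qquad|\zeta_3-\hat\zeta_3|<2\cdot10^{-5}.$$

Substitution yields $p_2=70.10\pm0.01$, $p_3=23.82\pm0.01$ and $|\zeta_2|^4=72.51\pm0.01$. The two nonzero values needed in Proposition 4 are

$$\Theta_1(\zeta_2)\approx-2.70-0.62i,\qquad\Theta_2(\zeta_3)\approx-4.73-2.13i .$$
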